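# One Gradient's Worth of Reviews: Near-Optimal Human Budgets for Non-Convex Training on Machine-Annotated Classification Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training sets are increasingly labeled by a machine and reviewed only in part by humans. Importance weighting turns the reviews into an unbiased gradient at any fixed parameter, but non-convex training can overfit the reviewed items. The best dimension-free guarantees we know need on the order of $\varepsilon^{-3}$ human labels to reach an $\varepsilon$-stationary point of the human-labeled loss. We show that for classification the correct exponent is $2$. Suppose there are finitely many classes, replacing an item's machine label changes its gradient by at most $C$, the machine error rate is at most $\eta$, and $\varepsilon\le\eta C/8$. (1) A single round of $\widetilde O(\eta C^2/\varepsilon^2)$ reviews lets us maintain soft labels whose gradient is, with high probability, within $\varepsilon$ of the human gradient at every step of any training procedure that sees the reviews only through these labels. The budget is independent of the dataset size and the model dimension, and nearly logarithmic in the numbers of classes and steps. (2) The same order of budget yields an $\varepsilon$-stationary point for differentiable losses that are bounded below, with no dependence on smoothness or initial suboptimality. (3) On large datasets this is optimal up to logarithmic factors. We also extend both bounds to criticizer-guided review.

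## 1 Introduction

The ACT pipeline of Lin et al. [1] lets one model annotate a dataset, a second model criticize the annotations, and humans review a small selection. Its aim is to train as well as one could with complete human labels. The theory in [1] assumes a strongly convex loss, while the experiments fine-tune neural networks. This gap matters, because an estimate that is accurate at each fixed parameter can be wrong at the parameters that training selects. We therefore ask: **How many human reviews does it take to train an arbitrary non-convex model against the human-labeled loss?**

Estimating one gradient to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-2}$ reviews. Known methods charge considerably more for a whole training run. Uniform convergence pays for the dimension [4]. Stochastic gradient descent uses $\varepsilon^{-4}$ fresh labels [5], and variance reduction uses $\varepsilon^{-3}$ [6], both multiplied by the smoothness and the initial suboptimality. Reusing labels through differential privacy also costs $\varepsilon^{-3}$ [13]. The exponent $3$ is optimal for the oracle model behind variance reduction [7], and for reuse methods that must remain accurate on their own sample [14].

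We show that, when the label set is finite and gradient gaps are bounded, **a whole training run costs the same number of reviews as one gradient, up to logarithmic factors**. The reviews are collected once, before training, and split into a few batches. Each batch corrects the overfitting of the previous one. The number of corrections falls geometrically along this chain, so the last batch never influences training and remains a valid holdout throughout. The downstream model is trained on ordinary soft labels.

The paper has two parts. Sections 2 and 3 formulate the problem and build the pipeline. Section 4 gives its guarantees, the choice of sampling rule, and a matching lower bound. All proofs are in Appendix A.

## 2 Training on Reviewed Data: Formulation & Key Quantities

**Data Annotation.** There are $N$ items $x_i$ and a set $\mathcal Y$ of $K\ge2$ labels. The items and the machine labels $\hat y_i$ are known. The human labels $y_i$ are fixed and arbitrary, and a review of item $i$ reveals $y_i$. The human budget $B$ is the number of reviews.

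**Downstream Loss.** Let $\ell_\theta(x,c)$ be differentiable in $\theta\in\mathbb R^d$. *Soft labels* $p$ assign a probability vector $(p_{ic})_{c\in\mathcal Y}$ to each item. The human loss and the soft-label loss are
$$
\mathcal L(\theta)=\frac1N\sum_i\ell_\theta(x_i,y_i),\qquad 
\mathcal L_p(\theta)=\frac1N\sum_{i,c}p_{ic}\,\ell_\theta(x_i,c).
$$
We impose the gradient-gap bound of [1] on every candidate label:
$$
\|\nabla\ell_\theta(x_i,c)-\nabla\ell_\theta(x_i,\hat y_i)\|\le C\qquad\text{for all }i,c. \tag{1}
$$
It is needed only at the parameters that training visits. For softmax cross-entropy, it holds whenever each logit is $C/2$-Lipschitz in $\theta$.

**Definition 2.1 (Query).** *A query is a map $g:[N]\times\mathcal Y\to\mathbb R^d$ with $\|g(i,c)\|\le1$ and $g(i,\hat y_i)=0$. For any function $g$ on $[N]\times\mathcal Y$, write*
$$
y(g)=\frac1N\sum_i g(i,y_i),\qquad p(g)=\frac1N\sum_{i,c}p_{ic}\,g(i,c).
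$$

The main example is $g_\theta(i,c)=(\nabla\ell_\theta(x_i,c)-\nabla\ell_\theta(x_i,\hat y_i))/C$, for which
$$
\nabla\mathcal L_p(\theta)-\nabla\mathcal L(\theta)=C\,\big(p(g_\theta)-y(g_\theta)\big). \tag{2}
$$

**Trainer.** Training has $T$ steps and starts from soft labels $p_0$. At step $t$, a trainer submits a query $g_t$ and receives soft labels $p_t$. The trainer may be any randomized procedure, provided it learns about the reviews, including which items were selected, only through $p_0,\dots,p_{t-1}$.

**Sampling Rule.** The criticizer determines a distribution $\pi$ on the items. We require $\pi_i>0$ at every machine error. Set $w_i=1/(N\pi_i)$ if $y_i\ne\hat y_i$, and $w_i=0$ otherwise. For $I\sim\pi$, the vector $w_I\,g(I,y_I)$ is an unbiased estimate of $y(g)$. Averaging it over reviews gives the with-replacement form of the correction in the ACT loss.

**Definition 2.2 (Review Variance).** *The rule $\pi$ has parameters $(V,M)$, where $M\ge1$, if $\mathbb E_{I\sim\pi}[w_I^2]\le V$ and $\max_iw_i\le M$.*

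We assume that such upper bounds are known. Then $VC^2/\varepsilon^2$ reviews estimate one fixed gradient with root mean square error at most $\varepsilon$. Uniform sampling with machine error rate at most $\eta$ has $(V,M)=(\eta,1)$.

## 3 What Makes Reviews Reusable?

### 3.1 From Overfitting to Correction

**Problem: Training Can Find the Reviewed Items.** Take binary labels, all $\hat y_i=0$, and $\eta N$ machine errors. Let $a:[0,1]\to[0,1]^N$ be a continuous curve that starts at $0$ and visits every vertex of the cube. For $\theta\in[0,1]$, define losses with $C=1$ by
$$
\partial_\theta\ell_\theta(x_i,c)=-\frac\eta2-\frac1N\sum_j y_ja_j(\theta)+c\,a_i(\theta).
$$
The human derivative equals $-\eta/2$ on the whole interval.

Draw $B<\eta N/4$ uniform reviews. By Chebyshev's inequality, with probability at least $1-16/(\eta B)$, a fraction at least $3\eta/4$ of them are errors. The ACT derivative is then negative at $0$ and positive where $a(\theta)$ is the indicator of the reviewed set. Gradient flow on the ACT loss is trapped in between, although the human gradient has not decreased.

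**Insight 1: Overfitting can be learned.** Let $A_1(g)$ and $A_2(g)$ be estimates from two independent batches. Their difference is a fixed linear functional of $g$. An online learner can predict it, updating only when its prediction is noticeably wrong.

**Insight 2: Learning the overfitting takes fewer updates than creating it.** The functional $A_2-A_1$ has mean zero. It is large only in directions chosen using information about the two batches, and that information passes only through updates. We show that $m_0$ updates of the soft labels force at most $m_0/2$ updates of the learner of $A_2-A_1$. These force at most $m_0/4$ updates of a learner of $A_3-A_2$, and so on. After logarithmically many batches, no updates remain.

### 3.2 The Review Cascade

Given an accuracy $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1)$, set
$$
\begin{gathered}
R=\sqrt{2\log(80/\alpha)},\quad \rho=\frac{\alpha}{16R},\quad m=\Big\lceil\frac{2\log(2K)}{\rho^2}\Big\rceil,\quad L=\lceil\log_2m\rceil+2,\quad \tau=\frac{\rho}{L+1},\\
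J=\Big\lceil\log_2\frac{5(T+m)}\delta\Big\rceil,\quad k=(T+m)J,\quad \Lambda=\log\frac{12kL}{\delta},\\
N'=\Big\lceil\frac{3M^2(m+1)\Lambda}{\tau^2}\Big\rceil,\quad \nu=2+\log(N'K),\quad n=\Big\lceil\frac{1200\,\nu V\Lambda}{\tau^2}\Big\rceil .
\end{gathered}
$$

**Human Review.** Draw a *shortlist* $I_1,\dots,I_{N'}$ independently from $\pi$. This costs no reviews. Draw independent batches $S_1,\dots,S_L$, each consisting of $n$ independent uniform indices from $[N']$. Review the corresponding items, so that $B=Ln$. Batch $b$ gives the estimate
$$
A_b(h)=\frac1n\sum_{j\in S_b}w_{I_j}\,h(I_j,y_{I_j}).
$$

**Correctors.** For a real function $q$ on $[N]\times\mathcal Y$, let
$$
\|q\|_\nu=\Big(\frac1{N'K}\sum_{j,c}|q(I_j,c)|^\nu\Big)^{1/\nu},\qquad \Phi(q)=\tfrac12\|q\|_\nu^2 .
$$
For $1\le b<L$, corrector $b$ stores a function $q_b$, initially zero. It predicts $A_{b+1}(h)-A_b(h)$ by the directional derivative $c_b(h)=D\Phi(q_b)[h]$.

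**Soft Labels.** Initially $p_{ic}=\frac12\mathbf 1\{c=\hat y_i\}+\frac1{2K}$. On receiving $g_t$, repeat the following three operations.

1. **Test.** Draw a fresh $u\sim\mathcal N(0,I_d)$. Let $h(i,c)$ be $\langle g_t(i,c),u\rangle/R$, clipped to $[-1,1]$.
2. **Correct.** For each $b<L$, while $A_{b+1}(h)-A_b(h)-c_b(h)$ exceeds $\tau$ in absolute value, let $\sigma$ be its sign and set $q_b\leftarrow q_b+\sigma\tau h/\nu$.
3. **Relabel.** Let $\widetilde A(h)=A_1(h)+\sum_{b<L}c_b(h)$, and let $\sigma$ be the sign of $\widetilde A(h)-p(h)$. If $|\widetilde A(h)-p(h)|>2\rho$ and fewer than $m$ relabelings have occurred so far, multiply each $p_{ic}$ by $e^{\sigma\rho h(i,c)}$ and renormalize for each item.

After $J$ consecutive tests of $g_t$ without a relabeling, return the current soft labels as $p_t$.

## 4 Training as with Human Labels: Guarantees and Optimality

### 4.1 Guarantees for Downstream Training

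Throughout, $\widetilde O$ hides absolute constants and fixed powers of $\log(eM/\alpha)$, $\log\log(8K)$ and $\log\log(16T/\delta)$. It hides no dependence on $N$ or $d$.

> **Theorem 4.1 (Accuracy at Every Step).** *Let the sampling rule have parameters $(V,M)$, and let $0<\alpha\le\min\{1,V/M\}$. The review cascade uses*
> $$
> B=O\Big(\frac{V}{\alpha^2}R^2L^3\nu\Lambda\Big)=\widetilde O\Big(\frac V{\alpha^2}\,\log K\,\log\frac{2T}\delta\Big)
> $$
> *reviews, all chosen before training, and changes the soft labels at most $m$ times. For every trainer, with probability at least $1-\delta$,*
> $$
> \|p_t(g_t)-y(g_t)\|\le\alpha\qquad\text{for all }t\le T .
> $$

Under (1), take $\alpha=\varepsilon/C$ and $g_t=g_{\theta_t}$. By (2), $\|\nabla\mathcal L_{p_t}(\theta_t)-\nabla\mathcal L(\theta_t)\|\le\varepsilon$ at every step, however $\theta_t$ was chosen. For uniform sampling, the condition on $\alpha$ reads $\varepsilon\le\eta C$. This is the whole range of interest, since the machine labels alone have gradient error at most $\eta C$.

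For example, suppose $\mathcal L$ is $\beta$-smooth and the trainer runs $\theta_{t+1}=\theta_t-\nabla\mathcal L_{p_t}(\theta_t)/\beta$. Each step then lowers $\mathcal L$ by at least $(\|\nabla\mathcal L(\theta_t)\|^2-\varepsilon^2)/(2\beta)$, so
$$
\frac1T\sum_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2\beta\,(\mathcal L(\theta_1)-\inf\mathcal L)}{T}+\varepsilon^2 .
$$
The cascade adds only polynomial computation to this run. If the optimizer is instead used as a black box, the length of training disappears from the budget.

> **Theorem 4.2 (Stationarity for Arbitrary Models).** *Assume (1), and let the losses be differentiable and bounded below. Let the sampling rule have parameters $(V,M)$, and let $\alpha=\varepsilon/(2C)\le\min\{1,V/M\}$. With*
> $$
> B=\widetilde O\Big(\frac{VC^2}{\varepsilon^2}\,\log K\,\log\frac2\delta\Big)
> $$
> *reviews, one can find $\hat\theta$ with $\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ with probability at least $1-\delta$. The procedure makes at most $T=m+1$ calls to any optimizer that returns an $\varepsilon/2$-stationary point of a given soft-label loss.*

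### 4.2 The Sampling Rule and a Matching Lower Bound

**Criticizer Scores.** Suppose the criticizer reports error probabilities $s_i\in(0,1]$. Put $S=\frac1N\sum_i\sqrt{s_i}$ and $s_{\min}=\min_is_i$. Call the human labels *consistent with the scores* if
$$
\frac1N\sum_{i:\,y_i\ne\hat y_i}\frac1{\sqrt{s_i}}\le S. \tag{3}
$$
If item $i$ is wrong with probability $s_i$, the left side has expectation exactly $S$. Under (3), the classical square-root rule $\pi_i\propto\sqrt{s_i}$ has $V=S^2$ and $M=S/\sqrt{s_{\min}}$.

> **Theorem 4.3 (Optimal Human Budget).** *Let $\varepsilon\le CS\sqrt{s_{\min}}/8$ and $N\ge125C^2/\varepsilon^2$. Consider finding an $\varepsilon$-stationary point of $\mathcal L$ with probability at least $3/4$, for all labels consistent with the scores.*
>
> *(a) For every loss as in Theorem 4.2, $\widetilde O(S^2C^2\varepsilon^{-2}\log K)$ reviews suffice.*
>
> *(b) For a one-dimensional quadratic loss with two labels that satisfies (1), every method needs at least $S^2C^2/(300\varepsilon^2)$ reviews, even if it chooses them adaptively.*

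Constant scores $s_i=\eta$ give $S^2=\eta$, which is the case stated in the abstract. Thus, up to logarithms, the worst non-convex classifier needs no more reviews than a quadratic. In this range of $\varepsilon$, the value of the criticizer is the reduction from $\eta$ to $S^2$.

**Thresholding.** The thresholding rule of [1] gives some items zero review probability. Suppose the machine errors among those items make up a fraction $\eta_0$ of the dataset. Our upper bounds then apply to the labels with these errors left in place, so the gradient guarantee becomes $\varepsilon+C\eta_0$. Theorem 5.2 of [1] also needs a bias term in this case, because its proof uses unbiasedness, which fails at errors that are never reviewed.

### 4.3 Beyond Annotation

The cascade also applies to the standard model of adaptive statistical queries.

> **Corollary 4.4 (Adaptive Queries).** *Let $P$ be an unknown distribution on a known set of $K\ge2$ points, and let $\alpha\in(0,1]$. With $\widetilde O(\alpha^{-2}\log K\log(2T/\delta))$ independent samples, one can answer $T$ adaptively chosen queries $f$ with values in $[-1,1]$ so that, with probability at least $1-\delta$, every answer is within $\alpha$ of $\mathbb E_Pf$.*

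## 5 Related Works

**Training with Machine Annotations.** The ACT loss [1] adapts active statistical inference [2, 3]. The square-root rule is Neyman allocation, used in [2] for asymptotic inference in fixed dimension. Sfyraki and Wang [10] study stochastic gradient methods with machine-labeled data for smooth non-convex losses, where the machine labels reduce the variance term. Our result changes the exponent of $\varepsilon$ in the label budget and needs no smoothness bound.

**Finding Stationary Points.** Foster et al. [8] obtain sample complexity $\widetilde O(\varepsilon^{-2})$ for convex losses. For non-convex losses, the $\varepsilon^{-3}$ rate of [6] is optimal in oracle calls [7], and a lower bound of this order, up to logarithms, persists when samples may be reused [9]. These bounds charge for each evaluation. We charge only for labels, and we use the known items and the finite label set.

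**Adaptive Data Analysis.** This is the closest line of work. Lazy multiplicative updates come from Hardt and Rothblum [15]. Bounding overfitting by the length of a transcript, and consulting a holdout only on disagreement, come from Dwork et al. [11, 12] and Blum and Hardt [16].

For the problem in Corollary 4.4, Bassily et al. [13] use $\widetilde O(\alpha^{-3}\sqrt{\log K}\log T)$ samples. Our bound is smaller when $\alpha$ is below $1/\sqrt{\log K}$ by more than logarithmic factors. Lyu and Talwar [14] match the bound of [13] for algorithms that are accurate on both the sample and the population. The cascade falls outside that class, since it allows its early batches to be overfitted and corrects for them.

Our correctors are $p$-norm online learners [17]. The relabeling step resembles multicalibration boosting [18], and the reduction from vector to scalar queries follows the idea of [19]. To our knowledge, the new ingredient is to learn the differences between successive holdouts and to show that their update counts decay geometrically.

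## 6 Conclusion

For classification with bounded gradient gaps, one round of human review supports an entire non-convex training run at nearly the cost of estimating one gradient. The resulting budget for reaching a stationary point is optimal up to logarithmic factors, with or without a criticizer.

The guarantees concern gradients of the human-labeled training loss. They do not imply equal test accuracy, or convergence to the same stationary point as a run on human labels. The cascade also evaluates every item and label in each test, and its constants are large. We have not tested it empirically.

## Appendix A: Theoretical Proofs

### A.1 Proof of Theorem 4.1 – Accuracy at Every Step

**Bookkeeping.** Fix the trainer's random seed. A new *phase* begins at the start of each training step and after each relabeling. There are at most $T+m$ phases, each with at most $J$ tests, so there are at most $k$ tests. Draw $J$ Gaussian vectors for each phase in advance. In Steps 1–5 we condition on all of them.

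Call the relabeling operation *learner $0$*, and call corrector $b$ *learner $b$*. The *record* of a learner lists the test number and sign of each of its updates. Let $m_b$ be the length of the record of learner $b$, and set $m_L=0$. By construction, $m_0\le m$. We use two structural facts.

- **(F1)** The record of learner $0$ determines all soft labels, queries and tests.
- **(F2)** Batch $S_b$ is read only by learners $b-1$ and $b$. Given the shortlist, each $c_b(h)$ is determined by the tests and the record of learner $b$.

Whenever we enumerate possible records, we allow learner $0$ at most $m$ updates, with at most one per test.

**Step 1: The shortlist is accurate.** Define
$$
A'(h)=\frac1{N'}\sum_{j\le N'}w_{I_j}h(I_j,y_{I_j}),\qquad V'=\frac1{N'}\sum_{j\le N'}w_{I_j}^2,\qquad V_b=\frac1n\sum_{j\in S_b}w_{I_j}^2 .
$$
By (F1), every test belongs to a set of at most $k(2k+1)^m$ functions that does not depend on the shortlist. For each such function, $A'(h)$ averages independent variables in $[-M,M]$ with mean $y(h)$. By Hoeffding's inequality,
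$$
|A'(h)-y(h)|\le\tau\quad\text{for every test }h, \tag{4}
$$
except with probability $2k(2k+1)^me^{-N'\tau^2/(2M^2)}\le2ke^{-\Lambda}$.

The assumptions give $V\ge M\tau$ and $V\ge\tau^2$. The multiplicative Chernoff bound gives
$$
\mathbb P(V'>2V)\le e^{-N'V/(3M^2)}\le e^{-\Lambda}.
$$
Given a shortlist with $V'\le2V$, it also gives $\mathbb P(V_b>4V)\le e^{-2nV/(3M^2)}\le e^{-\Lambda}$. Hence
$$
V'\le2V\quad\text{and}\quad V_b\le4V\ \text{ for all }b, \tag{5}
$$
except with probability $(L+1)e^{-\Lambda}$.

**Step 2: Each correction raises a potential.** Write $\|q\|_\infty=\max_{j,c}|q(I_j,c)|$. The choice of $\nu$ gives $\|q\|_\infty\le e\|q\|_\nu$.

The function $\Phi$ is continuously differentiable. Where $\|q\|_\nu\ne0$, its second derivative in direction $h$ is at most
$$
(\nu-1)\,\|q\|_\nu^{2-\nu}\cdot\frac1{N'K}\sum_{j,c}|q(I_j,c)|^{\nu-2}h(I_j,c)^2\le(\nu-1)\|h\|_\nu^2,
$$
by Hölder's inequality. Therefore $\Phi(q+h)\le\Phi(q)+D\Phi(q)[h]+\frac\nu2\|h\|_\nu^2$ for all $q,h$.

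For $1\le b<L$, define
$$
G_b(q)=A_{b+1}(q)-A_b(q)-\Phi(q).
$$
Every test has $\|h\|_\nu\le1$. Each update of corrector $b$ therefore raises $G_b(q_b)$ by at least
$$
\frac\tau\nu\cdot\tau-\frac\nu2\Big(\frac\tau\nu\Big)^2=\frac{\tau^2}{2\nu}.
$$
Since $G_b(q)\le2eM\|q\|_\nu-\frac12\|q\|_\nu^2\le2e^2M^2$, every correction loop terminates. Since $G_b(0)=0$, the final state $q_b$ satisfies
$$
G_b(q_b)\ge\frac{m_b\tau^2}{2\nu}. \tag{6}
$$

**Step 3: A short record cannot produce a large potential.** Fix $1\le b<L$. Condition on the shortlist and on all batches other than $S_b$ and $S_{b+1}$.

First fix a function $q$. Pair the $n$ draws of $S_b$ with those of $S_{b+1}$, and condition on the unordered pairs. This fixes $V_b+V_{b+1}$. The difference $A_{b+1}(q)-A_b(q)$ is then distributed as $\frac1n\sum_r\xi_rd_r$, where the $\xi_r$ are independent uniform signs and
$$
\sum_rd_r^2\le2n\|q\|_\infty^2(V_b+V_{b+1}).
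$$
By Hoeffding's inequality, for each $x>0$ the event
$$
V_b+V_{b+1}\le8V\quad\text{and}\quad A_{b+1}(q)-A_b(q)>\|q\|_\infty\sqrt{32Vx/n}
$$
has probability at most $e^{-x}$. If (5) holds and this event does not occur, then
$$
G_b(q)\le e\|q\|_\nu\sqrt{\frac{32Vx}n}-\frac12\|q\|_\nu^2\le\frac{16e^2Vx}{n}\le\frac{120Vx}n. \tag{7}
$$

Now prescribe the records of learners $b-1$, $b$ and $b+1$, omitting the last if $b+1=L$. By (F2), we can replay the whole interaction from these records without reading $S_b$ or $S_{b+1}$. Each prescription thus determines a candidate for the final $q_b$ that does not depend on these two batches. The actual records produce the actual $q_b$.

There are at most $(6k)^z$ prescriptions of total length $z$. Apply (7) to each with $x=(z+1)\Lambda$. Summed over all $b$ and all $z\ge1$, the failure probability is at most
$$
L\sum_{z\ge1}(6k)^ze^{-(z+1)\Lambda}\le Le^{-\Lambda}.
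$$
Outside this event, and under (5), inequalities (6) and (7) and the choice of $n$ give
$$
m_b\le\frac{m_{b-1}+m_b+m_{b+1}+1}{5}\qquad(1\le b<L). \tag{8}
$$
When the total length is zero, (8) holds trivially.

**Step 4: The last corrector never updates.** We show by downward induction that $m_b\le m_{b-1}/2$ for $1\le b\le L$. This holds for $b=L$ because $m_L=0$.

Let $b<L$ and suppose $m_{b+1}\le m_b/2$. If $m_b=0$, there is nothing to prove. Otherwise $m_b\ge1$, and (8) gives $5m_b\le m_{b-1}+3m_b$, as required. Consequently
$$
m_{L-1}\le m/2^{L-1}<1,
$$
so $m_{L-1}=0$.

**Step 5: The corrected estimates are accurate.** Consider an auxiliary interaction with the same randomness, in which corrector $L-1$ is forbidden to update. It never reads $S_L$. Given the shortlist, its at most $k$ tests are therefore independent of $S_L$.

If $V'\le2V$, Bernstein's inequality and $M\tau\le V$ give, for each of these tests,
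$$
\mathbb P\big(|A_L(h)-A'(h)|>\tau\big)\le2\exp\Big(-\frac{n\tau^2}{4V+4M\tau/3}\Big)\le2e^{-\Lambda}.
$$
So all of them satisfy $|A_L(h)-A'(h)|\le\tau$, except with probability $2ke^{-\Lambda}$.

By Step 4, the actual and auxiliary interactions coincide. After the correction loops for a test $h$, each $c_b(h)$ is within $\tau$ of $A_{b+1}(h)-A_b(h)$. Summing over $b$ gives $|\widetilde A(h)-A_L(h)|\le(L-1)\tau$. Together with (4), this yields
$$
|\widetilde A(h)-y(h)|\le(L+1)\tau=\rho\quad\text{at every test}. \tag{9}
$$
The total failure probability so far is at most $(4k+2L+1)e^{-\Lambda}\le7\delta/12$.

**Step 6: The relabeling cap is never reached.** Assume (9). Let $q_0$ be the sum of $\sigma\rho h$ over the relabelings so far, and define
$$
G_0=y(q_0)-\frac1N\sum_i\log\sum_c(p_0)_{ic}\,e^{q_0(i,c)} .
$$
Initially $G_0=0$. Since $(p_0)_{i,y_i}\ge1/(2K)$, we always have $G_0\le\log(2K)$.

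At a relabeling, (9) implies $\sigma(y(h)-p(h))>\rho$. By Hoeffding's lemma, $G_0$ rises by at least
$$
\rho\sigma\big(y(h)-p(h)\big)-\frac{\rho^2}2>\frac{\rho^2}2 .
$$
Hence fewer than $m$ relabelings occur, and the cap never blocks one. In particular, every test without a relabeling satisfies
$$
|y(h)-p(h)|\le3\rho. \tag{10}
$$

**Step 7: Random tests detect an inaccurate query.** We now use the randomness of the Gaussian vectors. Condition on the history at the start of a phase, with query $g$ and soft labels $p$. Suppose $v=y(g)-p(g)$ has $\|v\|>\alpha$.

For a fresh Gaussian $u$, we have $\mathbb P(|\langle v,u\rangle|\ge\alpha/2)\ge0.6$. Each $\langle g(i,c),u\rangle$ is a centered Gaussian with variance at most $1$. Thus the clipping error satisfies, with $Z\sim\mathcal N(0,1)$,
$$
\mathbb E\,\big|R\,(y(h)-p(h))-\langle v,u\rangle\big|\le2\,\mathbb E(|Z|-R)_+\le2e^{-R^2/2}=\frac\alpha{40}.
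$$
By Markov's inequality, it exceeds $\alpha/4$ with probability at most $0.1$. With probability at least $1/2$, therefore,
$$
|y(h)-p(h)|\ge\frac{\alpha}{4R}=4\rho .
$$

The probability that none of the $J$ Gaussian vectors of the phase has this property is at most $2^{-J}$. A union bound over the phases contributes at most $\delta/5$.

A training step ends only when a phase completes $J$ tests without a relabeling, and all of those tests satisfy (10). Outside events of total probability $7\delta/12+\delta/5<\delta$, every step therefore ends with $\|p_t(g_t)-y(g_t)\|\le\alpha$.

**Budget.** We have $B=Ln=O(V\alpha^{-2}R^2L^3\nu\Lambda)$, where
$$
R^2=O\big(\log\tfrac e\alpha\big),\quad L=O\big(\log\tfrac{\log(8K)}\alpha\big),\quad \Lambda=O\big(\log\tfrac{2T}\delta+L\big),\quad \nu=O\big(\log(KM\Lambda)+L\big).
$$
This gives the stated bound. ∎

### A.2 Proof of Theorem 4.2 – Stationarity for Arbitrary Models

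Every $\mathcal L_p$ has an $\varepsilon/2$-stationary point. Indeed, $\mathcal L_p(\theta)+\frac\varepsilon2\sqrt{1+\|\theta\|^2}$ attains its minimum, and the added term has gradient norm at most $\varepsilon/2$.

Run the cascade with $T=m+1$. At step $t$, let $\theta_t$ be the optimizer's output for $\mathcal L_{p_{t-1}}$, and submit $g_{\theta_t}$. There are at most $m$ relabelings, so some step has $p_t=p_{t-1}$. Return $\hat\theta=\theta_t$ for the first such step. On the event of Theorem 4.1, equation (2) gives
$$
\|\nabla\mathcal L(\hat\theta)\|\le\|\nabla\mathcal L_{p_t}(\theta_t)\|+C\alpha\le\varepsilon .
$$
Finally, $\log T=O(L)$, which is absorbed by $\widetilde O$. ∎

### A.3 Proof of Theorem 4.3 – Optimal Human Budget

For (a), take $\pi_i=\sqrt{s_i}/(NS)$. Then $w_i=S/\sqrt{s_i}$ at each error, so (3) gives $\mathbb E[w_I^2]\le S^2$. Apply Theorem 4.2 with $V=S^2$, $M=S/\sqrt{s_{\min}}$ and $\delta=1/4$.

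For (b), let $\mathcal Y=\{0,1\}$, all $\hat y_i=0$, and $\ell_\theta(x,c)=\frac12(\theta-Cc)^2$. Then (1) holds and $\nabla\mathcal L(\theta)=\theta-C\bar y$, where $\bar y$ is the average human label.

Put $a=\varepsilon/C$ and $\gamma=2a/S$, so that $\gamma\le\sqrt{s_{\min}}/4$. Under the priors $P_+$ and $P_-$, let the labels be independent with
$$
P_\pm(y_i=1)=\frac{s_i}2\pm\gamma\sqrt{s_i}\in\Big[\frac{s_i}4,\frac{3s_i}4\Big].
$$
The two expectations of $\bar y$ differ by $2\gamma S=4a$.

Under either prior, $\bar y$ has variance at most $1/(4N)$. The left side of (3) has mean at most $3S/4$ and variance at most $1/N$. By Chebyshev's inequality, (3) holds and $\bar y$ is within $a/2$ of its mean, except with probability
$$
\frac{16}{NS^2}+\frac1{Na^2}\le\frac{5}{4Na^2}\le0.01,
$$
where we used $a\le S/8$.

A successful method returns $\hat\theta$ with $|\hat\theta/C-\bar y|\le a$. Choosing the prior whose mean is nearer to $\hat\theta/C$ is therefore correct with probability at least $0.74$ under each prior. The two laws of the method's transcript thus have total variation distance at least $0.48$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.46$.

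For Bernoulli distributions, $\mathrm{KL}(r\,\|\,r')\le(r-r')^2/(r'(1-r'))$. The first review of item $i$ therefore contributes at most
$$
\frac{4\gamma^2s_i}{s_i/8}=\frac{128a^2}{S^2},
$$
and repeated reviews contribute nothing. The chain rule, which allows adaptive choices, gives $128Ba^2/S^2\ge0.46$. Hence $B\ge S^2/(300a^2)$. ∎

### A.4 Proof of Corollary 4.4 – Adaptive Queries

Take a single item whose possible labels are the $K$ points and one extra machine label. Extend every query by zero at the extra label. Give each shortlist entry its own independent label from $P$ and weight $1$, so that $V=M=1$. Interpret $y(h)$ as $\mathbb E_Ph$, and answer the query $f_t$ by $p_t(f_t)$.

Appendix A.1 applies with the shortlist understood to include these labels. Its entries are independent with mean $y(h)$, as Step 1 requires. The bound on $G_0$ in Step 6 holds for each label, and hence after averaging over $P$. The other steps are unchanged. The cascade reads the labels of at most $Ln$ shortlist entries, so it uses at most $Ln$ samples from $P$. ∎
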